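\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\QEDB}{\hfill\ensuremath{\blacksquare}}
\begin{document}

\title{AuditADMM: Optimal Round Complexity at a $\log\log m$ Error Floor in Federated Learning with Uniform Client Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated Learning (FL) copes with unequal devices by letting clients solve their local problems inexactly. Suppose that the losses are smooth and nonconvex, $S$ of $m$ clients are sampled uniformly per round, and local squared residuals are at most $\varepsilon$. The \texttt{FedADMM} theorem of Gong, Li and Freris then bounds the average squared gradient norm over $T$ rounds by $\mathcal O\big(\frac{m}{ST}+\frac mS\varepsilon\big)$. We improve both terms and show how they constrain each other. For $S\le\sqrt m$, $T=\Omega(m/S)$ and every integer $k\ge1$, a protocol built on the same local routine achieves $\mathcal O\big(m^{1/2+2^{-k-1}}/(ST)+k\varepsilon\big)$. In particular, the factor $\sqrt m/S$, which is optimal for exact gradients, is attained with an error floor $\mathcal O(\varepsilon\log\log m)$. We prove that this floor is necessary. For large $m$ and $k\le\frac12\log_2\log_2m$, every protocol needs a factor $m^{1/2+2^{-k-7}}/S$ to reach a small target below a constant multiple of $k\varepsilon$. The lower bound holds in high dimension, for protocols that access the losses only through the local routine, and for local errors that may depend on the history.
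\end{abstract}

\section{Introduction}
In Federated Learning (FL) \cite{fedavg}, a server trains a model on data held by $m$ clients. Communication is expensive and only $S\ll m$ clients take part in a round. The clients also differ in their data and in the amount of work they can afford. A convergence theorem for this setting has to say how many rounds are needed, and how much of the clients' local error reaches the final model.

Gong, Li and Freris \cite{gong} answer both questions for the primal-dual method \texttt{FedADMM}, with no assumption on data similarity. Client $i$ may return any point at which the squared gradient of its augmented Lagrangian is at most $\varepsilon_i$. Their Theorem~1 bounds a stationarity measure by $\mathcal O\big(\frac1{p_{\min}T}+\frac{\varepsilon_{\max}}{p_{\min}}\big)$, where $p_{\min}$ bounds the participation probabilities from below. Under uniform sampling, which they use in their complexity table and experiments, both terms carry the factor $m/S$. We call the second term the \emph{error floor}.

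With exact gradients, recursive variance reduction lowers the factor in the first term to $1+\sqrt m/S$ \cite{spider,zerosarah,dashapp}. Such estimators add up many gradient differences, however. If each difference has an error of norm $\sqrt\varepsilon$, a sum of $\sqrt m$ differences can have squared error $m\varepsilon$. It is therefore not clear whether the best rate is compatible with a floor of order $\varepsilon$.

In this paper we show that it is not, and that the smallest compatible floor has order $\varepsilon\log\log m$.

\noindent\textbf{Contributions}: The following hold for smooth nonconvex losses and uniformly sampled cohorts of size $S\le\sqrt m$.
\begin{itemize}
\item We give a protocol, \texttt{AuditADMM}, with rate factor $m^{1/2+2^{-k-1}}/S$ and floor $\mathcal O(k\bar\varepsilon)$ for any $k\ge1$, where $\bar\varepsilon$ is the mean of the $\varepsilon_i$ (Theorem~1). It uses the local routine of \cite{gong} and uploads one vector per active client.
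\item With $k=\lceil\log_2\log_2m\rceil$, the two factors $m/S$ of \cite{gong} become $\sqrt m/S$ and $\log\log m$.
\item For large $m$, high dimension and history-dependent local errors, we prove that this trade-off is optimal up to a constant factor in the floor, among all protocols based on the local routine (Theorem~2 and Corollary~1). In particular, any floor $\mathcal O(\varepsilon)$ forces an exponent of $m$ strictly above $1/2$.
\end{itemize}

\section{Related work}
Primal-dual methods for nonconvex FL include \texttt{FedPD} \cite{fedpd}, \texttt{FedDyn} \cite{feddyn}, \texttt{FedDR} \cite{feddr} and the two versions of \texttt{FedADMM} \cite{gong,wang}. The bounds proved there for client sampling scale with $1/p_{\min}$. A floor can be avoided by imposing a relative error criterion, as in \cite{dai}, but the clients must then become arbitrarily accurate as training proceeds. We keep the fixed tolerances of \cite{gong}.

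With exact gradients, \texttt{SCAFFOLD} \cite{scaffold} has the factor $(m/S)^{2/3}$. Methods derived from \texttt{SARAH} and \texttt{SPIDER} \cite{sarah,spider} reach $1+\sqrt m/S$ without periodic full participation \cite{zerosarah,dashapp}. Peng, Tang and Jia \cite{peng} proved that the factor $\sqrt m$ in the number of gradient queries is necessary for individually smooth losses. Our lower bound is larger than this by a power of $m$ when the target is within a constant factor of the local tolerance. In convex optimization, Devolder, Glineur and Nesterov \cite{dgn} showed that acceleration necessarily accumulates oracle errors. We know of no earlier result of this kind for variance reduction.

Our protocol borrows nested reference points, on $\log\log m$ levels, from \texttt{SNVRG} by Zhou, Xu and Gu \cite{snvrg}, which is the closest algorithm. Its top level is the \texttt{SAGA} estimator \cite{saga}, and its correction step is a form of error feedback \cite{seide}. The lower bound uses a randomly rotated chain, following Carmon et al.\ \cite{carmon}, and hides a weak common signal in dense noise, in the spirit of \cite{peng}. The new ingredients are an audit that makes the errors of different levels add in squares, and an instance in which one error budget conceals signals at $k$ scales at once.

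\section{Algorithm}
The objective is to minimize $f=\frac1m\sum_{i=1}^mf_i$. In each round the \emph{cohort} of active clients is a uniformly random $S$-subset of $[m]$, independent of the past. As in \cite{gong}, an active client has a local solver. Given a dual vector $y$, a model $\theta$ and a penalty $\rho$, the solver returns a point $w$ with
\begin{equation}\label{solve}
\norm{\nabla f_i(w)+y+\rho(w-\theta)}^2\le\varepsilon_i,
\end{equation}
where $\varepsilon_i>0$ is known to the client. A solver is \emph{admissible} if \eqref{solve} holds at every call. Its choice of $w$ may be random and may depend on the losses and on the whole history, but not on future cohorts or future random choices of the server. Below, $L$ is the smoothness constant of the losses.

\subsection{Proposed Algorithm: \texttt{AuditADMM}}
\noindent\textbf{Client step}: To process a point $\theta$, client $i$ takes a copy $y$ of its stored dual variable $y_i$. It repeats the \texttt{FedADMM} update with $\rho\ge3L$: obtain $w$ from \eqref{solve}, then set $y\leftarrow y+\rho(w-\theta)$. It stops after the first update with $L\norm{w-\theta}\le3\sqrt{\varepsilon_i}$ and reports $\widetilde\nabla f_i(\theta):=-y$. Two reports at the same point may differ.

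\noindent\textbf{Blocks}: Fix an integer $k\ge1$. Let $Y$ be the least power of two with $Y\ge m^{2^{-k}}$, and $b$ the least power of two with $b\ge\sqrt{mY}$. Put
\[
A_l=\max\{1,\;b\,4^{-l-2}Y^{-2^l}\},\qquad l=0,1,\dots
\]
Since $b\le3m^{1/2+2^{-k-1}}\le3m$, we have $A_k=1$. Let $h\le k$ be the first index with $A_h=1$. The server makes steps $t=0,1,\dots$, and a step may take several rounds. A \emph{block of level $l$} is a set of steps $\{jA_l,\dots,(j+1)A_l-1\}$. Each block of level $l<h$ is the union of at least two blocks of level $l+1$, its \emph{children}. We write $\theta_I$ for the iterate at the first step of block $I$.

\noindent\textbf{Batches}: A \emph{batch of size $n$} consists of the clients of the next $\lceil n/S\rceil$ cohorts, counted with multiplicity. We write $\mathrm{Diff}_l(\theta,\theta')$ for the average of $\widetilde\nabla f_i(\theta)-\widetilde\nabla f_i(\theta')$ over a new batch of size $2^lA_{l-1}^2$. For a completed block $J$, $\mathrm{Audit}_l(J)$ is the average of $\widetilde\nabla f_i(\theta^t)-\widetilde\nabla f_i(\theta_J)$ over a new batch of the same size. Here $t\in J$ is drawn uniformly and independently for each member of the batch.

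\begin{algorithm}[t]
\caption{\texttt{AuditADMM}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: model $\theta^0$, duals $y_i^0$ with mean $\bar y$, number $P$ of level-$0$ blocks, step size $\eta=1/(60L)$.
\For{each of the first $P$ blocks $I$ of level $0$}
\State each member $i$ of a batch of size $m$ uploads $\Delta_i=\widetilde\nabla f_i(\theta_I)+y_i$ (a repeated member resends its $\Delta_i$)
\State $g_I\leftarrow-\bar y+(\text{batch average of the }\Delta_i)$
\State for each distinct member: $y_i\leftarrow y_i-\Delta_i$ and $\bar y\leftarrow\bar y-\Delta_i/m$
\State \texttt{Run}$(I)$
\EndFor
\State \textbf{Output}: $\hat\theta$ drawn uniformly from $\theta^0,\dots,\theta^{PA_0-1}$.
\Statex
\Statex \texttt{Run}$(I)$:
\If{$I=\{t\}$}
\State $g^t\leftarrow g_I$ and $\theta^{t+1}\leftarrow\theta^t-\eta g^t$
\Else
\State $r\leftarrow0$; let $l$ be the level of the children of $I$
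\For{each child $J$ of $I$, in order}
\State $g_J\leftarrow g_I+\mathrm{Diff}_l(\theta_J,\theta_I)+r$
\State \texttt{Run}$(J)$
\State $r\leftarrow g_J+\mathrm{Audit}_l(J)-A_l^{-1}\sum_{t\in J}g^t$\label{audit}
\EndFor
\EndIf
\end{algorithmic}
\end{algorithm}

The method is Algorithm~\ref{alg}. Line~\ref{audit} measures the mean error that all deeper levels together introduced during $J$, and the next child compensates for it. This measurement is itself inexact, but it involves only one gradient difference per client, whatever the number of deeper levels.

\subsection{Connections with Existing Work}
With $r\equiv0$, the directions $g^t$ are nested estimators of the \texttt{SNVRG} type. Their $k$ local errors can point the same way, giving a squared error of order $k^2\bar\varepsilon$. The audit reduces this to $k\bar\varepsilon$.

Compared with \texttt{FedADMM}, the local problem, its accuracy criterion, the dual update and the upload size are unchanged. There are three extra costs. An active client downloads up to two models, it makes logarithmically many solver calls (Lemma~1), and the server keeps up to $\sqrt m$ past iterates.

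\section{Analysis}
We use the two assumptions of \cite{gong}.

\noindent\textbf{Assumption 1}. Each $\nabla f_i$ is $L$-Lipschitz.

\noindent\textbf{Assumption 2}. $f(\theta^0)-\inf f\le D<\infty$.

Put $\bar\varepsilon=\frac1m\sum_i\varepsilon_i$ and $\zeta^2=\frac1m\sum_i\norm{\nabla f_i(\theta^0)+y_i^0}^2$. The quantity $\zeta$ concerns only the initial point. The proof in \cite{gong} uses initial duals with $\norm{\nabla f_i(\theta^0)+y_i^0}^2\le\varepsilon_i$, in which case $\zeta^2\le\bar\varepsilon$.

We measure stationarity by $\norm{\nabla f(\theta)}^2$. The measure in \cite{gong} is $V/m$, where
\[
V=\norm{\nabla_\theta\mathcal L}^2+\sum_i\big(\norm{\nabla_{w_i}\mathcal L}^2+\norm{w_i-\theta}^2\big)
\]
and $\mathcal L$ is the sum of the local augmented Lagrangians. The two certify the same property of $\theta$. Indeed, the identity $\nabla_\theta\mathcal L+\sum_i\nabla_{w_i}\mathcal L=\sum_i\nabla f_i(w_i)$ gives $\norm{\nabla f(\theta)}^2\le(2+L^2)V/m$. Conversely, $w_i=\theta$ and $y_i=\nabla f(\theta)-\nabla f_i(\theta)$ give $V/m=\norm{\nabla f(\theta)}^2$.

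\medskip
\noindent\textbf{Theorem 1}. Let Assumptions 1 and 2 hold, let the cohorts be uniform of size $S$, and let $k\ge1$ be an integer. Let $T\ge54(\sqrt m+m/S)$ and $P=\lfloor T/(18A_0(1+b/S))\rfloor$. For every admissible solver, Algorithm~\ref{alg} uses at most $T$ rounds and
\begin{equation}\label{upper}
\E\norm{\nabla f(\hat\theta)}^2\le C_1\Big(1+\frac{m^{1/2+2^{-k-1}}}{S}\Big)\frac{LD+\zeta^2/\sqrt m}{T}+C_1k\bar\varepsilon,
\end{equation}
where $C_1$ is an absolute constant.
\medskip

For the converse, take $\theta^0=0$ and $y_i^0=0$. A \emph{protocol} is a randomized procedure, defined in every dimension, that learns about the losses only through solver calls of active clients with $\rho\ge2L$. The arguments of a call may depend on a random seed, the cohorts so far, all outputs of earlier rounds and the client's earlier outputs in the current round. The number of calls per round has an arbitrary finite bound that does not depend on the dimension. Messages, memory and the final output are unrestricted.

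\medskip
\noindent\textbf{Theorem 2}. There are absolute constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, let the cohorts be uniform of size $S\le m/2$, and let $k$ be an integer with $1\le k\le\frac12\log_2\log_2m$. Let $L,D,\varepsilon,\alpha>0$ satisfy $\alpha\le ck\varepsilon$ and $\alpha\le LD/\sqrt m$. Consider any protocol with
\begin{equation}\label{lower}
T\le\frac{m^{1/2+2^{-k-7}}}{S}\cdot\frac{LD}{\alpha}
\end{equation}
rounds. Then there are a dimension, losses satisfying Assumptions 1 and 2 with $\zeta^2\le\sqrt m\,LD$, and a solver admissible for $\varepsilon_i=\varepsilon$, such that $\norm{\nabla f(\hat\theta)}^2\ge2\alpha$ with probability at least $3/4$.

\medskip
\noindent\textbf{Corollary 1}. Let $m\ge m_0$, $S\le\sqrt m$, $\varepsilon_i=\varepsilon$ and $\alpha\le LD/\sqrt m$. Let $T^\star$ be the least number of rounds in which a protocol guarantees $\E\norm{\nabla f(\hat\theta)}^2\le\alpha$, for all admissible solvers and all losses satisfying Assumptions 1 and 2 with $\zeta^2\le\sqrt m\,LD$. Put $\omega=\alpha/\varepsilon$ and $T_0=\sqrt m\,LD/(S\alpha)$. For an absolute constant $C$:
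\begin{itemize}
\item[(a)] If $\omega\ge C$, then $T^\star\le Cm^{2^{-\omega/C}}T_0$. In particular, $T^\star\le2CT_0$ when $\omega\ge C\log_2\log_2m$.
\item[(b)] If $1\le\omega\le C^{-1}\log_2\log_2m$, then $T^\star\ge\max\big\{m^{2^{-C\omega}},\,2^{\sqrt{\log_2m}/128}\big\}\,T_0$.
\end{itemize}

\begin{table}[t]
\caption{Bounds of the form (rate factor)$/T$ + (floor) for $S\le\sqrt m$, up to factors independent of $m$, $S$ and $k$.}\label{tab}
\centering
\begin{tabular}{lll}
\hline\hline
Method & Rate factor & Floor under \eqref{solve}\\
\hline
\texttt{FedADMM} \cite{gong} & $m/S$ & $(m/S)\,\varepsilon_{\max}$\\
\texttt{SCAFFOLD} \cite{scaffold}, exact gradients & $(m/S)^{2/3}$ & not covered\\
Recursive estimators \cite{zerosarah,dashapp}, exact gradients & $\sqrt m/S$ & not covered\\
Theorem 1, $k=\lceil\log_2\log_2m\rceil$ & $\sqrt m/S$ & $\bar\varepsilon\log\log m$\\
Theorem 1, any $k$ & $m^{1/2+2^{-k-1}}/S$ & $k\bar\varepsilon$\\
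Lower bound (Theorem 2) & $m^{1/2+2^{-k-7}}/S$ & for targets below $ck\varepsilon$\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Remark 1}: Table~\ref{tab} compares the bounds. When the target is a large constant $\omega$ times the local tolerance, the optimal exponent of $m$ is $\frac12+2^{-\Theta(\omega)}$. Below the threshold in (b), even $T_0\,\mathrm{polylog}(m)$ rounds do not suffice. The lower bound is asymptotic, and our $m_0$ is very large.

\noindent\textbf{Remark 2}: Theorem~1 extends to clients that are active independently with known probabilities $p_i\ge p_{\min}$. Keep an active client with probability $p_{\min}/p_i$. Given their sizes, the resulting cohorts are uniform, which is all that the error analysis uses. Collecting at least $n$ clients takes at most $1+n/(mp_{\min})$ rounds on average. Hence \eqref{upper} holds with $S=mp_{\min}$, and $T$ bounds the expected number of rounds. The theorem in \cite{gong} also covers unknown and correlated participation, for which we claim no improvement.

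\noindent\textbf{Remark 3}: Theorem~2 uses the randomness of the cohorts and the freedom that \eqref{solve} leaves to the solver. It makes no claim about servers that choose their clients, or about local errors that are unbiased or fixed in advance.

\section{Conclusion}
Under uniform sampling with $S\le\sqrt m$, the local routine of \texttt{FedADMM} supports the rate factor $\sqrt m/S$ with a floor $\mathcal O(\bar\varepsilon\log\log m)$. Against arbitrary admissible solvers in high dimension, no protocol based on that routine attains this rate with a floor of smaller order. Smaller floors cost extra rounds, as quantified in Corollary~1. We leave open whether a server that selects its own cohorts can avoid this cost.

\section{Full proof}
We prove the upper bound first. Notation introduced in a subsection is local to it, and $C$ denotes absolute constants that may change from line to line.

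\subsection{Upper bound}
\noindent\textbf{Lemma 1}: The client step stops after at most $1+\log_2\max\{1,\norm{\nabla f_i(\theta)+y_i}/\sqrt{\varepsilon_i}\}$ calls, and $\norm{\widetilde\nabla f_i(\theta)-\nabla f_i(\theta)}\le4\sqrt{\varepsilon_i}$.

\noindent\textit{Proof}: Let $R$ and $R^+$ be the values of $\norm{\nabla f_i(\theta)+y}$ before and after an update. By \eqref{solve} and Assumption~1,
\[
(\rho-L)\norm{w-\theta}\le R+\sqrt{\varepsilon_i},\qquad R^+\le\sqrt{\varepsilon_i}+L\norm{w-\theta}.
\]
As $\rho\ge3L$, we get $L\norm{w-\theta}\le\frac12(R+\sqrt{\varepsilon_i})$ and $R^+-3\sqrt{\varepsilon_i}\le\frac12(R-3\sqrt{\varepsilon_i})$. Any call that starts with $R\le5\sqrt{\varepsilon_i}$ passes the stopping test, which gives the count. When the test is passed, $R^+\le4\sqrt{\varepsilon_i}$. \QEDB

\medskip
Let $N=PA_0$ be the number of steps and $e^t=g^t-\nabla f(\theta^t)$. For a sequence indexed by the steps, write $\norm{a}_*^2=\sum_{t<N}\norm{a^t}^2$. For a block $J$, put $x_J=g_J-\nabla f(\theta_J)$. If $J$ has level $l\ge1$ and parent $I$, put
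\begin{align*}
\delta_J&=\mathrm{Diff}_l(\theta_J,\theta_I)-\big(\nabla f(\theta_J)-\nabla f(\theta_I)\big),\\
\delta'_J&=\mathrm{Audit}_l(J)-A_l^{-1}\textstyle\sum_{t\in J}\big(\nabla f(\theta^t)-\nabla f(\theta_J)\big).
\end{align*}
We write $x_l$ for the sequence that equals $x_J$ on each block $J$ of level $l$, and likewise for other block quantities. The next lemma holds for every realization of the errors.

\medskip
\noindent\textbf{Lemma 2}: $\displaystyle\norm e_*^2\le162\Big(\norm{x_0}_*^2+\sum_{l=1}^h\big(\norm{\delta_l}_*^2+\norm{\delta_l'}_*^2\big)\Big)$.

\noindent\textit{Proof}: Let $\bar e_J$ be the mean of $e^t$ over $J$, and let $\mu_J=\bar e_J-x_J$. At level $h$ we have $\bar e_h=e$ and $\mu_h=0$. After block $J$, line~\ref{audit} sets $r=\delta'_J-\mu_J$. Let $J^-$ be the child of $I$ that precedes $J$. Quantities indexed by $J^-$ are zero when $J$ is the first child. Then $x_J=x_I+\delta_J+\delta'_{J^-}-\mu_{J^-}$, that is,
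\begin{equation}\label{tele}
\bar e_J-x_I=\delta_J+\delta'_{J^-}+\mu_J-\mu_{J^-}.
\end{equation}
Put $d_0=\norm{x_0}_*$ and $d_l=\norm{\delta_l}_*+\norm{\delta'_l}_*$ for $l\ge1$. Average \eqref{tele} over the $n\ge2$ children of $I$. The left side becomes $\mu_I$. The last two terms telescope to $\mu_{J^+}/n$, where $J^+$ is the last child. Since $A_{l-1}\norm{\mu_{J^+}/n}^2=A_l\norm{\mu_{J^+}}^2/n$,
\[
\norm{\mu_{l-1}}_*\le d_l+2^{-1/2}\norm{\mu_l}_*,\qquad1\le l\le h.
\]
The triangle inequality in $\R^{h+1}$ now gives $\big(\sum_l\norm{\mu_l}_*^2\big)^{1/2}\le4\big(\sum_ld_l^2\big)^{1/2}$.

The sequence $\bar e_l$ is the orthogonal projection of $e$ onto the sequences that are constant on blocks of level $l$. These subspaces are nested, so
\[
\norm e_*^2=\norm{\bar e_0}_*^2+\sum_{l=1}^h\norm{\bar e_l-\bar e_{l-1}}_*^2.
\]
We have $\norm{\bar e_0}_*\le d_0+\norm{\mu_0}_*$. Since $\bar e_{l-1}$ is also the projection of $\bar e_l$, \eqref{tele} gives
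\[
\norm{\bar e_l-\bar e_{l-1}}_*\le\norm{\bar e_l-x_{l-1}}_*\le d_l+2\norm{\mu_l}_*.
\]
Hence $\norm e_*\le9\big(\sum_ld_l^2\big)^{1/2}$, and the claim follows. \QEDB

\medskip
Every vector computed by the algorithm is a linear combination of the initial data and earlier reports. By Lemma~1 and induction, the displacements $\theta^t-\theta^0$ and the residuals $\nabla f_i(\theta^t)+y_i$ have deterministic bounds over $T$ rounds. Thus $W=\E\sum_{t<N}\norm{\theta^{t+1}-\theta^t}^2$ is finite. For $y_i^0=0$ these bounds depend only on $m,k,T,L,\zeta$ and the $\varepsilon_i$, so Algorithm~\ref{alg} is a protocol on the class of Corollary~1.

\medskip
\noindent\textbf{Lemma 3}: For $1\le l\le h$,
\begin{align*}
\E\norm{\delta_l}_*^2+\E\norm{\delta_l'}_*^2&\le4\cdot2^{-l}L^2W+256N\bar\varepsilon,\\
\E\norm{x_0}_*^2&\le16L^2W+288N\bar\varepsilon+8\zeta^2/\sqrt m.
\end{align*}
\noindent\textit{Proof}: Let $X_1,\dots,X_m$ be vectors fixed before a batch of size $n$ is drawn. Their batch average is unbiased and has variance at most $\frac1{nm}\sum_i\norm{X_i}^2$. This holds because cohorts are independent, and the centered vectors of two distinct members of a cohort have nonpositive expected inner product. The same argument applies when each member also receives an independent label $t$, with the second moment averaged over the label.

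Let $J$ have level $l$ and parent $I$, and let $W_I=\E\sum_{t\in I}\norm{\theta^{t+1}-\theta^t}^2$. Split $\delta_J$ into the sampling error of the exact differences and the batch average of the reporting errors. Two iterates of $I$ have expected squared distance at most $A_{l-1}W_I$. So the first part has second moment at most $L^2A_{l-1}W_I/(2^lA_{l-1}^2)$. By Lemma~1, the squared norm of the second part is at most the batch average of $64\varepsilon_i$, whose mean is $64\bar\varepsilon$. Therefore
\[
\E\norm{\delta_J}^2\le2\cdot2^{-l}L^2W_I/A_{l-1}+128\bar\varepsilon.
\]
The same bound holds for $\delta'_J$. Multiplying by $A_l$ and summing over $J$ proves the first claim.

Now let $I$ be block number $p$ of level $0$, counted from $0$. Let $Q_p=\E\frac1m\sum_i\norm{\nabla f_i(\theta_I)+y_i}^2$, with the duals taken before its batch. Then $Q_0=\zeta^2$, and the same splitting gives $\E\norm{x_I}^2\le2Q_p/m+32\bar\varepsilon$. The batch misses a given client with probability at most $\exp(-1)<3/8$. Hence
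\[
Q_{p+1}\le2\big(\tfrac38Q_p+16\bar\varepsilon\big)+2L^2A_0W_I,
\qquad
\sum_{p<P}Q_p\le4\zeta^2+128P\bar\varepsilon+8L^2A_0W.
\]
The second claim follows from $\E\norm{x_0}_*^2=A_0\sum_I\E\norm{x_I}^2$ and $A_0\le\sqrt m$. \QEDB

\medskip
\noindent\textit{Proof of Theorem 1}: Assumption~1 gives
\[
f(\theta^{t+1})\le f(\theta^t)-\tfrac\eta2\norm{\nabla f(\theta^t)}^2+\tfrac\eta2\norm{e^t}^2-\big(\tfrac1{2\eta}-\tfrac L2\big)\norm{\theta^{t+1}-\theta^t}^2.
\]
Summing with $\eta=1/(60L)$ yields
\[
\sum_{t<N}\E\norm{\nabla f(\theta^t)}^2\le120LD+\E\norm e_*^2-3540L^2W.
\]
By Lemmas 2 and 3, $\E\norm e_*^2\le3240L^2W+C(kN\bar\varepsilon+\zeta^2/\sqrt m)$. Therefore
\begin{equation}\label{steps}
\E\norm{\nabla f(\hat\theta)}^2\le C(LD+\zeta^2/\sqrt m)/N+Ck\bar\varepsilon.
\end{equation}
It remains to count rounds. For $1\le l\le h$ we have $A_{l-1}=b\,4^{-l-1}Y^{-2^{l-1}}$, so $2^lA_{l-1}^2/A_l\le2^{-l}b$. Also $\sum_{l\le h}1/A_l\le2$ and $m/16\le A_0b\le3m$. A block of level $0$ therefore takes at most
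\[
\Big\lceil\frac mS\Big\rceil+\sum_{l=1}^h\frac{2A_0}{A_l}\Big\lceil\frac{2^lA_{l-1}^2}S\Big\rceil\le18A_0\Big(1+\frac bS\Big)\le54\Big(\sqrt m+\frac mS\Big)
\]
rounds. Thus $P\ge1$, the run fits in $T$ rounds, and $N\ge T/(36(1+b/S))$. Substituting in \eqref{steps} and using $b\le3m^{1/2+2^{-k-1}}$ gives \eqref{upper}. \QEDB

\subsection{Lower bound}
The hard objective descends along a chain of corners. Near each corner the gradient is kept large by $k$ nearly orthogonal unit vectors, called keys, which act on nested balls of very different radii. Each ball also carries client-specific noise proportional to its radius. The solver reports each key as if it acted on a larger ball, where the stronger noise hides it for longer. The $k$ resulting errors occupy disjoint shells, so their sum has constant norm.

\medskip
\noindent\textbf{Parameters}: For $1\le l\le k$ let $\sigma_l=2^{l+2}-8$ and $s_l=2\sigma_l+7$. The integer intervals $[\sigma_l,s_l]$ partition $\{0,\dots,H\}$, where $H=s_k=2^{k+3}-9$. Put
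\[
B=\lfloor m^{2^{-k-6}}\rfloor,\qquad K=16\sqrt k,\qquad a_j=\sqrt m\,B^{-5-j},\qquad q_j=\lfloor mB^{-4-H}\rfloor B^{H-j}\quad(0\le j\le H).
\]
Since $B^{H+9}\le m^{1/8}$, we have $\frac12mB^{-4-j}\le q_j\le mB^{-4-j}$, $q_H\ge\frac12m^{7/8}$ and $a_H\ge m^{3/8}$. Since $2^k\le\sqrt{\log_2m}$, the number $B$ exceeds any fixed polynomial in $H$ and $K$ once $m_0$ is large. We use this freely, along with $a_H\ge K$.

Take $P$ complete $B$-ary trees of depth $H$, where $P$ is chosen at the end. Number their $N=PB^H$ leaves $0,\dots,N-1$ from left to right. A node counts as its own ancestor, and $a_v$ means $a_j$ for a node $v$ of depth $j$. Nodes of depths $s_1,\dots,s_k$ are called \emph{keyed}.

\medskip
\noindent\textbf{Visits and hosts}: List the members of each cohort in a uniformly random order. This gives a sequence of \emph{visits}, which we continue indefinitely. Given the earlier visits, any client makes the next one with probability at most $2/m$, because $S\le m/2$.

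Visits are grouped into \emph{epochs}, one per tree. Within an epoch, $q_H$ consecutive visits are assigned to each leaf in turn. The \emph{period} of a node consists of the visits assigned to the leaves below it, and has at most $q_j$ visits at depth $j$. During a visit assigned to leaf $n$, the ancestors of $n$ are \emph{current}. Any other node is \emph{past} or \emph{future}, according to whether its leaves precede or follow $n$.

Consider the first visit of client $i$ in the period of a keyed node $v$ of depth $s_l$. Let $j\le s_l$ be the least depth such that this is also the first visit of $i$ in the period of the current node of depth $j$. We define the \emph{host} of $(i,v)$ as follows.
\begin{itemize}
\item If $j\le\sigma_l$, it is the current node of depth $\sigma_l$.
\item If $j>\sigma_l$ and this is the second visit of $i$ in the epoch, there is no host.
\item If $j>\sigma_l$ and this is its third or a later visit in the epoch, it is the current node of depth $j$.
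\end{itemize}
The cases are exhaustive, since a first visit in the epoch has $j=0$. The definition has two consequences.
\begin{itemize}
\item[(H1)] A host of $(i,v)$ is an ancestor of $v$ with depth in $[\sigma_l,s_l]$. The first visit of $i$ in the host's period lies in the period of $v$.
\item[(H2)] For each client and epoch, at most one pair $(i,v)$ is left without a host.
\end{itemize}
The \emph{load} $\lambda_v$ is the sum of $a_{v'}^{-2}$ over all clients $i$ for which $(i,v)$ has a host $v'$. If a visit would raise some load above $33/B$, we close the epoch, and this visit opens the next epoch instead. The first visit of an epoch never has this effect. So $\lambda_v\le33/B$ always. An epoch that receives all $q_0$ visits is \emph{full}.

\medskip
\noindent\textbf{Lemma 4}: With probability at least $4/5$, the $P$ epochs contain at least $Pq_0/2$ visits.

\noindent\textit{Proof}: Condition on the visits up to and including the first visit of an epoch, and let the epoch run for $q_0$ visits without early closing. Call a visit a \emph{repeat} if its client has already appeared in the epoch. We use the following Chernoff bound. If $n$ indicators each have conditional mean at most $p$ given the past, their sum exceeds $2np$ with probability at most $\exp(-np/3)$.

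Each visit is a repeat with conditional probability at most $2q_0/m$. So, outside a Chernoff event, a period of depth $j-1$ contains at most $4q_{j-1}q_0/m$ repeats.

Fix a keyed node $v$ of depth $s_l$ and a depth $j\in(\sigma_l,s_l]$. Suppose that a visit gives $v$ a host of depth $j$. The preceding visit of the same client is then a repeat, and it lies in the period of the current node of depth $j-1$. As long as the bound on repeats holds, such a visit has conditional probability at most $8q_{j-1}q_0/m^2$. Outside a second Chernoff event, $v$ therefore receives at most $16q_{s_l}q_{j-1}q_0/m^2$ hosts of depth $j$.

In every application $np\ge\sqrt m$, and there are at most $m$ applications. Hence all the bounds hold with probability at least $9/10$. In that case every keyed node satisfies
\[
\lambda_v\le\frac{q_{s_l}}{a_{\sigma_l}^2}+\sum_{\sigma_l<j\le s_l}\frac{16q_{s_l}q_{j-1}q_0}{m^2a_j^2}
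\le B^{6+2\sigma_l-s_l}+16\sum_{j\le s_l}B^{-1-(s_l-j)}\le\frac{33}B,
\]
and the epoch is full. By Markov's inequality, at least half of the epochs are full with probability at least $4/5$. \QEDB

\medskip
\noindent\textbf{The losses}: We work in $\R^d\times\R^d$, and $x$ denotes the projection of $\theta$ onto the second factor. Let $e_1,\dots,e_N$ be a uniformly random orthonormal family in the first factor, and write $z_n=\ip{e_n}\theta$. In the second factor, draw independent $\mathcal N(0,\mathrm{Id}/d)$ vectors: a \emph{key} $u_v$ for each keyed node, and a vector $\xi_{i,v}$ for each client and each node. Put $u_v=0$ at unkeyed nodes.

Below, $o(1)$ refers to $d\to\infty$ with all other parameters fixed. Let $\mathcal E$ be the event that the Gram matrix of the Gaussian vectors is within $d^{-1/4}$ of the identity in every entry. It has probability $1-o(1)$.

For $1\le n\le N$, let $\ell_n=5a_j$, where $j\ge0$ is least such that $B^{H-j}$ divides $n$. Then $\ell_n\ge5K$ and $\sum_n\ell_n\le5P(H+1)a_0$. The \emph{corners} are $p_n=\sum_{r=1}^n\ell_re_r$ for $0\le n\le N$. A node $v$ whose first leaf is $n$ has center $c_v=p_n$. Its \emph{inner ball} and \emph{outer ball} are the closed balls around $c_v$ of radii $a_v$ and $2a_v$.

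Distinct nodes of depth $j$ have centers at least $5a_j$ apart. A child $v'$ of a node $v$ of depth $j$ satisfies $\norm{c_{v'}-c_v}^2\le25\sum_{r=1}^{H-j}B^ra_{j+r}^2\le25a_j^2/(B-1)$. Hence:
\begin{itemize}
\item[(N)] Outer balls of equal depth are disjoint, and the outer ball of a child lies in the interior of the inner ball of its parent.
\end{itemize}

Fix a smooth nondecreasing $\Gamma:\R\to[0,1]$ with $\Gamma=0$ on $(-\infty,1]$, $\Gamma=1$ on $[2,\infty)$ and $\Gamma'\le2$. Let $\chi=1-\Gamma$ and $\Lambda(z)=K\int_{-\infty}^z\chi(|r|/K)\,dr$, so that $0\le\Lambda\le4K^2$. Let $\psi_n(z)=0$ for $z\le0$ and $\psi_n'(z)=\min\{2z,z+K,\ell_n\}$ for $z\ge0$. Define the \emph{guide} $\Phi$, the \emph{lock} $\Xi_n$ of leaf $n$, and the \emph{bump} $\beta_v[g]$ for $g$ in the second factor:
\begin{align*}
\Phi(\theta)&=\tfrac12\norm\theta^2-\sum_{n=1}^N\psi_n(z_n)-\sum_{n=1}^{N-1}\Lambda(z_n)\Gamma(z_{n+1}/K),\\
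\Xi_n(\theta)&=\frac{\kappa z_{n+1}}{\sqrt k}\,\chi\Big(\frac{2\norm{\theta-p_n}}K\Big)\sum_{v\text{ keyed ancestor of }n}\Gamma\big(4\ip{u_v}\theta\big),\\
\beta_v[g](\theta)&=\chi\big(\norm{\theta-c_v}/a_v\big)\ip g\theta.
\end{align*}
The locks have disjoint supports, on which $|z_{n+1}|\le K$ and $\norm x\le K$. On $\mathcal E$, the sum in $\Xi_n$ is at most $k$, its gradient has norm at most $C\sqrt k$, and its Hessian has norm at most $C$. The product rule gives $\norm{\nabla\Xi_n}\le C\kappa\sqrt k$ and $\norm{\nabla^2\Xi_n}\le C\kappa$. We fix the absolute constant $\kappa\in(0,\frac1{10}]$ so that $\norm{\nabla\Xi_n}\le\sqrt k/10$.

A bump is linear on the inner ball and vanishes outside the outer ball. Since $g\perp c_v$,
\begin{equation}\label{bump}
|\beta_v[g]|\le2a_v\norm g,\qquad\norm{\nabla\beta_v[g]}\le5\norm g,\qquad\norm{\nabla^2\beta_v[g]}\le C\norm g/a_v.
\end{equation}
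Define $\Psi_i$ by
\[
\tfrac12\norm\theta^2+\Psi_i=\Phi-\sum_{n=0}^{N-1}\Xi_n+\sum_v\beta_v[a_v\xi_{i,v}-u_v].
\]
Then $\Psi_i(0)=0$. On $\mathcal E$ we have $\norm{\nabla\Psi_i}\le G$ for a deterministic $G\ge1$ that does not depend on $d$. Fix $R\ge5G+K$, also independent of $d$, such that all outer balls lie in $\{\norm\theta<R\}$. The losses are
\[
f_i(\theta)=\tfrac12\norm\theta^2+h_i(\theta),\qquad h_i(\theta)=\chi(\norm\theta/R)\,\Psi_i(\theta).
\]

\noindent\textbf{Lemma 5}: On $\mathcal E$, for large $d$:
\begin{itemize}
\item[(i)] $\nabla f_i$ and $\nabla h_i$ are $L_0$-Lipschitz for an absolute constant $L_0$, and $\norm{\nabla h_i}\le5G$;
\item[(ii)] $f(0)-\inf f\le CKP(H+1)a_0$ and $\norm{\nabla f_i(0)}\le3a_0$;
\item[(iii)] $\norm{\nabla f(\theta)}\ge\kappa\sqrt k/2$ whenever $z_N\le1$ or $\norm\theta\ge R$.
\end{itemize}
\noindent\textit{Proof}: (i) Each $\psi_n'$ is $2$-Lipschitz. The last sum in $\Phi$ has a tridiagonal Hessian in $z$ with bounded entries. The locks were treated above. By (N), the nodes whose outer balls contain a given point form a path from a root, and the point is interior to the inner balls of all but the last of them. So at most one bump has a nonzero Hessian there, and its norm is at most $C$ by \eqref{bump}. Finally, $|\Psi_i|\le2RG$ on the support of the cutoff. The cutoff therefore adds at most $CG/R\le C$ to the Lipschitz constant, and $\norm{\nabla h_i}\le5G$.

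(ii) We have $f(0)=0$, and $f\ge\frac12\norm\theta^2-G\norm\theta\ge0$ for $\norm\theta\ge R$. Let $\norm\theta<R$. Since $\frac12z^2-\psi_n(z)\ge-K\ell_n$ and $\Lambda\le K\ell_n$, we have $\Phi\ge-2K\sum_n\ell_n$. The locks contribute at most $K^2$ in absolute value. The mean $\bar\xi_v=\frac1m\sum_i\xi_{i,v}$ has norm $m^{-1/2}+o(1)$, so $\norm{a_v\bar\xi_v-u_v}\le2$ and the bumps of $f$ contribute at most $4\sum_ja_j\le8a_0$. This proves the first bound. The vector $\nabla f_i(0)$ is the sum of $a_v\xi_{i,v}-u_v$ over the ancestors of leaf $0$, which proves the second.

(iii) If $\norm\theta\ge R$, then $\norm{\nabla f(\theta)}\ge R-5G\ge K$. For the other case we first show that
\begin{equation}\label{guide}
\norm{\nabla\Phi(\theta)}\ge\min\big\{K,\ \mathrm{dist}(\theta,\{p_0,\dots,p_N\})\big\}.
\end{equation}
The function $z-\psi_n'(z)$ equals $z$ for $z\le0$ and $-\min\{z,K,\ell_n-z\}$ for $z\ge0$. The last sum in $\Phi$ adds to $\ip{e_n}{\nabla\Phi}$ a nonpositive term that vanishes for $z_n\ge2K$. Hence $|\ip{e_n}{\nabla\Phi}|\ge\min\{K,\mathrm{dist}(z_n,\{0,\ell_n\})\}$. Orthogonally to all $e_n$, the gradient of $\Phi$ agrees with $\theta$. So if $\norm{\nabla\Phi(\theta)}<K$, then $\theta$ is within $\norm{\nabla\Phi(\theta)}$ of $\sum_{n\in Z}\ell_ne_n$ for some $Z\subseteq[N]$. If $n\notin Z$ and $n+1\in Z$ for some $n\ge1$, then $\Lambda'(z_n)\Gamma(z_{n+1}/K)=K$, which forces $\ip{e_n}{\nabla\Phi}\le-K$. Thus $Z$ is an initial segment, and \eqref{guide} follows.

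Now suppose that $\norm\theta<R$, $z_N\le1$ and $\norm{\nabla f(\theta)}<\kappa\sqrt k/2$. By (N) and \eqref{bump}, the keys in the bumps contribute at most $\sqrt k+5+o(1)$ to the norm of $\nabla f$. The vectors $a_v\bar\xi_v$ contribute at most $20B^{-5}$, and the locks at most $\sqrt k/10$. Hence $\norm{\nabla\Phi(\theta)}<8\sqrt k=K/2$. By \eqref{guide}, $\norm{\theta-p_n}<K/2$ for some $n$, and $n<N$ because $z_N\le1$.

The point $\theta$ is then interior to the inner balls of all ancestors of $n$, and lies in no other outer ball. Let $U$ be the sum of the $k$ keys of these ancestors. Projecting $\nabla f(\theta)$ onto the second factor gives
\[
\norm{x-U}\le\kappa\sqrt k/2+\sqrt k/10+20B^{-5}\le\sqrt k/4.
\]
On $\mathcal E$ it follows that $\sum_v(\ip{u_v}x-1)^2\le k/16+o(1)$, where the sum is over these $k$ keys. So at least $k/2$ of them satisfy $\ip{u_v}x\ge\frac12$, and $\ip{e_{n+1}}{\nabla\Xi_n}\ge\kappa\sqrt k/2$. Also $\ip{e_{n+1}}{\nabla\Phi}\le0$, and the gradients of the bumps at $\theta$ lie in the second factor. Therefore $\ip{e_{n+1}}{\nabla f(\theta)}\le-\kappa\sqrt k/2$, a contradiction. \QEDB

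\medskip
\noindent\textbf{The solver}: During a visit of client $i$ assigned to leaf $n$, form $\tilde h$ from $h_i$ by three changes.
\begin{enumerate}
\item Delete $\psi_r$ for $r>n$, the terms $\Lambda(z_r)\Gamma(z_{r+1}/K)$ for $r\ge n$, the locks $\Xi_r$ for $r>n$, and the bumps of future nodes.
\item Delete from the remaining locks every summand whose key is current. This removes $\Xi_n$ entirely.
\item For each current keyed node $v$, replace $-\beta_v[u_v]$ by $-\beta_{v'}[u_v]$, where $v'$ is the host of $(i,v)$. If there is no host, delete the term.
\end{enumerate}
Given $(y,\theta,\rho)$ with $\rho\ge2L_0$, the solver performs $\lceil\log_2G\rceil$ steps of
\begin{equation}\label{iter}
w_0=\frac{\rho\theta-y}{\rho+1},\qquad w_{s+1}=w_0-\frac{\nabla\tilde h(w_s)}{\rho+1}.
\end{equation}
We call the points $w_s$ \emph{queries}. The solver returns the last point if its residual in \eqref{solve} has norm at most $65$. Otherwise, and also after the last epoch, it returns the exact solution. It is therefore admissible for $\varepsilon_i=65^2$. In the \emph{ideal run}, the last point of \eqref{iter} is returned without this check.

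\medskip
\noindent\textbf{Lemma 6}: Fix the seed of the protocol and a sequence of visits whose first $ST$ members lie in the $P$ epochs. With probability $1-o(1)$, uniformly in these choices, $\mathcal E$ holds, the real and ideal runs coincide, and the output satisfies $z_N\le1$ or $\norm{\hat\theta}\ge R$.

\noindent\textit{Proof}: Consider the ideal run. The number of queries has a bound independent of $d$. Call a query $\theta$ at leaf $n$ \emph{safe} if
\begin{itemize}
\item[(S1)] $\norm\theta>2R$, or $|z_r|\le1/N$ for all $r>n$; and
\item[(S2)] $\norm x>K$, or $\ip{u_v}x<\frac14$ for all current keyed nodes $v$.
\end{itemize}

\emph{All queries are safe.} The functions $\tilde h$ used up to leaf $n$ do not involve $e_r$ for $r>n$. Given $e_1,\dots,e_n$ and the Gaussian vectors, the query is therefore fixed, while $e_r$ is uniform on the unit sphere of a space of dimension $d-n$. By Chebyshev's inequality, (S1) fails with probability $o(1)$. No $\tilde h$ involves $e_N$, so the same argument gives the claim about the output.

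For (S2), fix a keyed node $v$. For each client $i$ such that $(i,v)$ has a host $v'$, put $O_i=u_v-a_{v'}\xi_{i,v'}$. Condition on all the $O_i$, and on all random vectors of the instance other than $u_v$ and these $\xi_{i,v'}$. We claim that this fixes every query up to the end of the period of $v$. By (H1), the node $v'$ is future during any visit of $i$ before that period, so $\xi_{i,v'}$ is absent from $\tilde h$ then. The key $u_v$ is also absent before the period. During the period, changes 2 and 3 ensure that $u_v$ and $\xi_{i,v'}$ occur only through $\beta_{v'}[-O_i]$. This proves the claim.

By Gaussian conditioning, $u_v=\hat u+u^\perp$, where
\[
\hat u=\frac1{1+\lambda_v}\sum_i\frac{O_i}{a_{v'}^2}\sim\mathcal N\Big(0,\frac{\lambda_v}{1+\lambda_v}\frac{\mathrm{Id}}d\Big),
\]
and $u^\perp$ is a centered Gaussian vector, independent of the conditioning, with covariance at most $\mathrm{Id}/d$. In the sum, $v'$ is the host belonging to $i$. We have $K\sqrt{\lambda_v}\le K\sqrt{33/B}\le\frac18$. So with probability $1-o(1)$, a query with $\norm x\le K$ has $\ip{\hat u}x\le\frac16$ and $\ip{u^\perp}x<\frac1{12}$. Hence (S2) fails with probability $o(1)$. By a union bound, all queries are safe with probability $1-o(1)$.

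\emph{At a safe query, on $\mathcal E$, we have $\norm{\nabla\tilde h-\nabla h_i}\le20$.} Both gradients vanish if $\norm\theta>2R$, so let $\norm\theta\le2R$. By (S1), the deleted $\psi_r$ have total value at most $1$ and total gradient at most $2$. With the cutoff they contribute at most $3$. The other terms in change 1 vanish near $\theta$. Indeed, $z_{r+1}<K$ for $r\ge n$, and $\norm{\theta-p_r}\ge\ell_r-1$ for $r>n$, which places $\theta$ outside all later locks and future outer balls. The terms in change 2 vanish near $\theta$ by (S2).

In change 3, a key $u_v$ with host $v'$ produces the error $\nabla(\beta_v[u_v]-\beta_{v'}[u_v])$. Its norm is at most $10\norm{u_v}$. It vanishes on the inner ball of $v$ and outside the outer ball of $v'$. By (H1), the host of any deeper current key is a strict descendant of $v$. By (N), the outer ball of that host lies in the inner ball of $v$. So at most one of these errors is nonzero at $\theta$. By (H2), at most one current key has no host, and it contributes at most $5\norm{u_v}$. The total is at most $18+o(1)\le20$.

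\emph{The check is always passed.} Let $\mathcal R_s=(\rho+1)(w_s-w_0)+\nabla h_i(w_s)$ be the residual of $w_s$ in \eqref{solve}, and let $E_s=\nabla\tilde h(w_s)-\nabla h_i(w_s)$. Then
\[
w_{s+1}-w_s=-\frac{\mathcal R_s+E_s}{\rho+1},\qquad\mathcal R_{s+1}=\nabla h_i(w_{s+1})-\nabla h_i(w_s)-E_s.
\]
Since $\rho\ge2L_0$ and $\norm{E_s}\le20$, we get $\norm{\mathcal R_{s+1}}\le\frac12\norm{\mathcal R_s}+30$. As $\norm{\mathcal R_0}\le5G$, the last residual has norm at most $65$. By induction over the calls, the two runs coincide. \QEDB

\medskip
\noindent\textit{Proof of Theorem 2}: Put $\tau^2=8\alpha/(\kappa^2k)$ and replace each loss by
\[
\theta\mapsto\frac{\tau^2L_0}L\,f_i\Big(\frac{L\theta}{\tau L_0}\Big),
\]
rescaling the solver accordingly. The new losses are $L$-smooth, and gradients and residuals are multiplied by $\tau$. A penalty of at least $2L$ corresponds to one of at least $2L_0$ before rescaling. With $c=\kappa^2/(8\cdot65^2)$, the condition $\alpha\le ck\varepsilon$ gives $65^2\tau^2\le\varepsilon$, so the solver is admissible.

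By Lemma 5(ii), the initial gap is at most $C_2\alpha P(H+1)a_0/L$ for an absolute constant $C_2$. Also $\zeta^2\le9\tau^2a_0^2\le m\alpha\le\sqrt m\,LD$. Choose
\[
P=\Big\lfloor\frac{LD}{C_2\alpha(H+1)a_0}\Big\rfloor.
\]
Then Assumption~2 holds. We have $P\ge1$, because $LD/\alpha\ge\sqrt m$ and $C_2(H+1)\le B^5$. Moreover, by \eqref{lower},
\[
\frac{Pq_0}2\ge\frac{\sqrt m\,B}{8C_2(H+1)}\cdot\frac{LD}\alpha\ge m^{1/2+2^{-k-7}}\frac{LD}\alpha\ge ST.
\]
By Lemmas 4, 6 and 5(iii), with probability at least $\frac45-o(1)$ the event $\mathcal E$ holds and
\[
\norm{\nabla f(\hat\theta)}^2\ge\tau^2\kappa^2k/4=2\alpha.
\]
Take $d$ so large that this probability is at least $3/4$. The instance is independent of the visits and the seed. By averaging, some fixed instance in $\mathcal E$ has the same property. \QEDB

\medskip
\noindent\textit{Proof of Corollary 1}: For (a), apply Theorem~1 with $k=\lfloor\omega/(2C_1)\rfloor\ge1$. The floor is at most $\alpha/2$. The first term of \eqref{upper} is at most $\alpha/2$ once $T\ge8C_1m^{2^{-k-1}}T_0$, and $k+1\ge\omega/(2C_1)$. Since $T_0\ge m/S\ge\sqrt m$, the remaining condition on $T$ holds for $T\ge108T_0$.

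For (b), apply Theorem~2 with $k=\lceil\omega/c\rceil$. For large $C$ this choice satisfies $k\le\frac12\log_2\log_2m$ and $k+7\le C\omega$. Any protocol obeying \eqref{lower} has $\E\norm{\nabla f(\hat\theta)}^2\ge\frac32\alpha$ on some instance, so $T^\star\ge m^{2^{-k-7}}T_0$. Both bounds follow, the second from $2^k\le\sqrt{\log_2m}$. \QEDB

\end{document}
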